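# A short proof of the convergence rates of the ODE associated to FISTA for all $b>0$

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Aujol and Dossal on the equation $\ddot x+\frac bt\dot x+\nabla F(x)=0$. The hypotheses are theirs: the dimension is finite, $F$ is differentiable and attains its minimum $F^*$, and $(F-F^*)^\beta$ is convex for some $\beta>0$. One energy, differentiated once, covers every $b>0$. For $b>2\beta+1$, the convergence of the trajectory and the rate $o(1/t^2)$ follow together from a single compactness argument, without integral estimates or Opial's lemma.

**Keywords** Nesterov acceleration, vanishing damping, Lyapunov functions

## 1 Introduction

Let $F$ be a differentiable function on a finite dimensional Hilbert space $H$, attaining its minimum $F^*$. For $b>0$, consider

$$\ddot x(t)+\frac bt\dot x(t)+\nabla F(x(t))=0. \tag{1}$$

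A solution is a twice differentiable curve satisfying (1) on a half-line $[t_0,+\infty)$, with $t_0>0$. We write $W(t)=F(x(t))-F^*$.

Su, Boyd and Candès [12] obtained (1) as a continuous model of Nesterov's method [11], on which FISTA [6] is built. For convex $F$ and $b\geqslant3$ they showed that $W(t)=O(1/t^2)$. For convex $F$ and $b>3$, Attouch et al. [1] proved that the trajectory converges, and May [9] that $W(t)=o(1/t^2)$. The rate $O(t^{-2b/3})$ for $b<3$ was found independently by Attouch, Chbani and Riahi [2] and by Aujol and Dossal [4]. The theorem of [4] contains all these statements in finite dimension, and only asks that some power $(F-F^*)^\beta$ be convex.

Since then, Suh, Roh and Ryu [13] have derived Lyapunov analyses of (1) from conservation laws. For convex $F$, Jang and Ryu [8] have proved convergence of the trajectory at $b=3$, by a short argument that He et al. [7] use for all $b\geqslant 3$. Morteza [10] has shown that convergence can fail for every $b<3$.

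The contribution of this note is a simpler proof of the whole theorem of [4]. Most of the work in the earlier proofs goes into two separate arguments, one for the convergence of the trajectory and one for the rate $o(1/t^2)$. We replace both by one observation: for $b>2\beta+1$, the energy centered at a well chosen cluster point tends to zero. Moreover, the energy that [4] uses for $b<2\beta+1$ serves this purpose too, once an absolute value is put on one coefficient. A single computation therefore covers all cases.

The theorem is stated in Section 2, where we also compare the proofs. It is proved from scratch in Section 3. The last two sections are complements, in which the same computation gives the optimality of the exponent for $\beta\in(0,1)$ (Section 4) and the stability of the rate under perturbations (Section 5), both for $b\leqslant 2\beta+1$.

## 2 Decay of the values and convergence of the trajectory

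**Theorem 1** (Aujol and Dossal [4]). *Let $H$ be a finite dimensional Hilbert space and let $F:H\to\mathbb R$ be differentiable, with a minimizer $x^*$. Assume that $g=(F-F^*)^\beta$ is convex for some $\beta>0$. Let $x$ be any solution of* (1).

1. *If $0<b<2\beta+1$, then $W(t)=O\big(t^{-\frac{2b}{2\beta+1}}\big)$.*
2. *If $b\geqslant2\beta+1$, then $W(t)=O(1/t^2)$.*
3. *If $b>2\beta+1$, then*

   (a) *$x(t)$ converges to a minimizer $\tilde x$ of $F$;*

   (b) *$W(t)=o(1/t^2)$.*

The convex case is $\beta=1$, with threshold $b=3$. The following comments say what the proof borrows and what it removes.

- **The energy.** It belongs to the family used in [12, 1, 4]. For $b\leqslant2\beta+1$ it is exactly the energy of [4], so for point 1 the idea is theirs and only the computation is shorter. The proof in [4] uses three further energies for points 2 and 3, and we need none of them. For $\beta=1$, points 1 and 2 are already treated together in [2]. Energies that dissipate both the value and the velocity are also known, see [7].

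- **The classical route to point 3.** The proofs in [9, 2, 4] first show that $tW$ and $t\|\dot x\|^2$ are integrable. For (a), they integrate a second order inequality for $\|x-x^*\|^2$ twice and apply Opial's lemma. For (b), they show that the function $t^2(W+\frac12\|\dot x\|^2)$ has a limit, and then identify it. A variant in [3] uses a first order differential equation for the distance, and still relies on integral estimates and Opial's lemma.

- **The recent route to point 3.** The proofs of convergence in [8, 7] subtract the energies centered at two cluster points, solve the resulting linear ODE, and pass to the limit in its solution. In [7], (b) is then deduced from (a) and the two integral estimates.

- **The route taken here.** We use none of the steps in the last two items. Centering a decreasing quantity at a cluster point is the classical device for Fejér monotone sequences [5, Chapter 5]. It applies to (1) provided that the cluster point is taken along times where $t^2W$ and $t\dot x$ both tend to $0$. We have not found this argument in the literature on (1).

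- **Scope.** Our proof of point 3 uses both the finite dimension and the strict inequality on $b$. It does not give the infinite dimensional results of [1, 9] or the critical case of [8], which are not part of Theorem 1.

## 3 Proof of Theorem 1

### 3.1 Preliminary material

Convexity enters only through the following standard inequality, on which [4] also relies.

**Lemma 1.** *For every minimizer $z$ of $F$ and every $y\in H$,*

$$F(y)-F^*\leqslant\beta\,\langle\nabla F(y),y-z\rangle. \tag{2}$$

*Proof.* Let $\varphi(s)=F(z+s(y-z))-F^*$. Since $g$ is convex and $g(z)=0$, we have $\varphi(s)\leqslant s^{1/\beta}\varphi(1)$ on $[0,1]$, with equality at $s=1$. Hence $\varphi'(1)\geqslant\varphi(1)/\beta$, which is (2). □

**Notations** For every $b>0$ we set

$$\lambda=\frac{2\beta b}{2\beta+1},\qquad \mu=1-\frac b{2\beta+1},\qquad\text{so that}\qquad \lambda+1-b=\mu,\qquad 2-\frac\lambda\beta=2\mu .$$

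Given a minimizer $z$, we write $u=\lambda(x-z)$ and $v=t\dot x$, and we define

$$\mathcal E_z(t)=t^2W+\frac12\|u+v\|^2+\frac{|\mu|}{2\lambda}\|u\|^2. \tag{3}$$

All three terms are nonnegative.

**Lemma 2.** *For every minimizer $z$ and every $t\geqslant t_0$,*

$$t\,\mathcal E_z'\leqslant\mu\big(2t^2W+\|v\|^2\big)+(\mu+|\mu|)\langle u,v\rangle. \tag{4}$$

*Proof.* We have $t\dot u=\lambda v$ and, by (1), $t\dot v=(1-b)v-t^2\nabla F(x)$. Thus

$$t(\dot u+\dot v)=\mu v-t^2\nabla F(x). \tag{5}$$

Differentiating (3) term by term gives

$$\begin{aligned}
t\,\mathcal E_z'&=2t^2W+t^2\langle\nabla F(x),v\rangle+\langle\mu v-t^2\nabla F(x),u+v\rangle+|\mu|\langle u,v\rangle\\
&=t^2\big(2W-\langle\nabla F(x),u\rangle\big)+\mu\|v\|^2+(\mu+|\mu|)\langle u,v\rangle .
\end{aligned}$$

By Lemma 1, $2W-\langle\nabla F(x),u\rangle\leqslant(2-\lambda/\beta)W=2\mu W$. □

### 3.2 Proof of points 1 and 2

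If $b\leqslant2\beta+1$, then $\mu\geqslant0$ and (4) reads

$$t\,\mathcal E_z'\leqslant\mu\big(2t^2W+\|u+v\|^2-\|u\|^2\big)\leqslant2\mu\,\mathcal E_z. \tag{6}$$

So $t^{-2\mu}\mathcal E_z$ is nonincreasing, and $W\leqslant t^{-2}\mathcal E_z=O(t^{2\mu-2})$. Since $2-2\mu=\frac{2b}{2\beta+1}$, this proves point 1, and point 2 for $b=2\beta+1$.

If $b>2\beta+1$, then $\mu<0$ and (4) reads

$$t\,\mathcal E_z'\leqslant-|\mu|D,\qquad\text{where } D=2t^2W+\|v\|^2. \tag{7}$$

So $\mathcal E_z$ is nonincreasing and $W\leqslant\mathcal E_z(t_0)/t^2$. This completes point 2. □

### 3.3 Proof of point 3

Let $b>2\beta+1$. Since $\mathcal E_{x^*}$ is bounded and $\mu\ne0$, the last term of (3) shows that $x$ is bounded. Moreover $\liminf_{t\to\infty}D(t)=0$. Otherwise (7) would give $\mathcal E_{x^*}'\leqslant-\varepsilon/t$ for some $\varepsilon>0$ and all large $t$, and $\mathcal E_{x^*}$ would become negative.

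As $H$ has finite dimension, we can therefore choose $t_n\to+\infty$ and $\tilde x\in H$ such that

$$t_n^2W(t_n)\to0,\qquad v(t_n)\to0,\qquad x(t_n)\to\tilde x. \tag{8}$$

By continuity of $F$, the point $\tilde x$ is a minimizer, so we may take $z=\tilde x$ in (3). Then (8) gives $\mathcal E_{\tilde x}(t_n)\to0$. But $\mathcal E_{\tilde x}$ is nonincreasing by (7), hence

$$t^2W(t)+\frac{\lambda|\mu|}2\|x(t)-\tilde x\|^2\leqslant\mathcal E_{\tilde x}(t)\longrightarrow0\qquad\text{as }t\to+\infty .$$

This is both (a) and (b), and Theorem 1 is proved. □

## 4 Optimality of the exponent

For the power functions considered in [4, Proposition 6], the inequality (4) is an equality. This gives a short proof that the exponent cannot be improved.

**Proposition 1.** *Let $H=\mathbb R$ and $F(x)=|x|^{1/\beta}$ with $\beta\in(0,1)$, and let $0<b\leqslant2\beta+1$. Let $x$ solve* (1) *with $(x(t_0),\dot x(t_0))\neq(0,0)$, and let $\mathcal E$ be the energy* (3) *with $z=0$. Then $t^{-2\mu}\mathcal E(t)$ has a limit $A\in(0,+\infty)$, and*

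$$\limsup_{t\to+\infty}\ t^{\frac{2b}{2\beta+1}}\,W(t)=A .$$

*Proof.* Here (2) is an equality, and so is the first inequality of (6). It can be written

$$t\,\mathcal E'=2\mu\,\mathcal E-\mu\lambda(\lambda+\mu)x^2. \tag{9}$$

If $\mu=0$, then $\mathcal E$ is constant, and it is positive by the assumption on the initial data.

Suppose that $\mu>0$, and let $m=W+\frac12\dot x^2$. By (1), $tm'=-b\dot x^2\in[-2bm,0]$, so

$$0<m(t_0)(t_0/t)^{2b}\leqslant m(t)\leqslant m(t_0).$$

Since $v^2\leqslant2(u+v)^2+2u^2$, there is a constant $C$ such that $t^2m\leqslant C\mathcal E$. In particular $\mathcal E>0$. Also $x^2=W^{2\beta}\leqslant m^{2\beta}$, and therefore

$$x^2/\mathcal E\leqslant C\,t^{-2}m^{2\beta-1}.$$

If $\beta\geqslant\frac12$, the right-hand side is $O(t^{-2})$. If $\beta<\frac12$, it is $O(t^{-2+2b(1-2\beta)})$, which is $O(t^{-8\beta^2})$ because $b\leqslant1+2\beta$. In both cases (9) shows that

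$$\frac{d}{dt}\log\big(t^{-2\mu}\mathcal E\big)=-\mu\lambda(\lambda+\mu)\frac{x^2}{t\,\mathcal E}$$

is integrable on $[t_0,+\infty)$. So the limit $A$ exists and is positive.

Now let $\mu\geqslant 0$. The bound $t^2W\leqslant\mathcal E$ gives $\limsup t^{2-2\mu}W\leqslant A$, and in particular $x(t)\to0$. For large $n$, the mean value theorem applied to $s\mapsto x(e^s)$ provides $t_n\in(e^n,e^{n+1})$ with

$$v(t_n)=x(e^{n+1})-x(e^n)\to0.$$

Then $\mathcal E(t_n)-t_n^2W(t_n)\to0$ by (3), so $t_n^{2-2\mu}W(t_n)\to A$. □

## 5 Robustness to perturbations

The computation of Lemma 2 also gives the perturbed estimate of [4, Theorem 2], which we state for a continuous perturbation.

**Proposition 2.** *Let $F$ be as in Theorem 1 and let $0<b\leqslant2\beta+1$. Let $f:[t_0,+\infty)\to H$ be continuous, with $\int_{t_0}^{+\infty}t^{\frac b{2\beta+1}}\|f(t)\|\,dt<+\infty$. Then every solution of*

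$$\ddot x(t)+\frac bt\dot x(t)+\nabla F(x(t))=f(t)$$

*satisfies $W(t)=O\big(t^{-\frac{2b}{2\beta+1}}\big)$.*

*Proof.* Take $z=x^*$. The right-hand side of (5) gains the term $t^2f$. The bound (6) therefore gains the term $t^2\langle f,u+v\rangle$, which is at most $t^2\|f\|\sqrt{2\mathcal E_z}$. For $\mathcal H=t^{-2\mu}\mathcal E_z$ we obtain $\mathcal H'\leqslant t^{1-\mu}\|f\|\sqrt{2\mathcal H}$, and hence

$$\big(\sqrt{1+2\mathcal H}\,\big)'\leqslant t^{1-\mu}\|f\|.$$

The right-hand side is integrable, since $1-\mu=\frac b{2\beta+1}$. So $\mathcal H$ is bounded, and $W\leqslant t^{2\mu-2}\mathcal H$ gives the result. □
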